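# Sharp error bounds for Tukey's biweight and related fuzzy set-valued M-estimators of location under arbitrary tuning

Claude

*Autonomous unpublished manuscript*

**Abstract** The robustness of fuzzy set-valued M-estimators of location is usually proved for a fixed loss function, although in practice the loss is tuned on the sample. This paper studies how much any such tuning can achieve, for global minimizers and Hilbertian metrics. When all but a fraction $\varepsilon<1/2$ of the data lie in a ball, the error of an estimate is its distance to the centre divided by the radius. Consider the losses that are convex, or whose weight is a non-increasing convex function of the squared distance, which include Huber's and Tukey's. Even if the loss is chosen among them after seeing the data, the least worst-case error is exactly $(1-\varepsilon)/\sqrt{1-2\varepsilon}$, that of the spatial median. As $\varepsilon\to1/2$, the error of the best tuning of Tukey's biweight is asymptotic to $\sqrt{3/2}$ times this value. For the best choice among all losses with non-increasing weights, the factor is $2\sqrt2/3$. Finally, an example shows that two outliers can break down the biweight estimator with percentile tuning.

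**Key words:** random fuzzy set, location M-estimator, biweight loss function, tuning parameter, minimax error, spatial median

## 1 Introduction

M-estimators are a robust alternative to the Aumann-type mean of fuzzy data. Building on Kim and Scott [8], they have been developed for fuzzy numbers in Sinova *et al.* [12], and for Hilbert-valued data and general fuzzy sets in [13, 15]. Sinova and Van Aelst [14] consider Tukey's biweight. They obtain the maximum finite sample breakdown point for a fixed tuning constant that is large compared with the diameter of the sample. For applications they take the constant to be a percentile of the distances to an initial estimate. They leave the effect of the tuning, and of other loss functions, for future research.

A breakdown point says that the error is finite, but not how small a good choice of loss can make it. For real data, Huber [6] showed that the median has minimax bias at symmetric unimodal models. The breakdown points of redescending M-estimators with fixed or MAD scale were studied by Huber [7] and by Chen and Tyler [4]. Maximum bias curves of specific estimators at a central model, and their explosion rates, can be found in Berrendero *et al.* [2, 3].

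In Hilbert spaces, Minsker [9] proved that the error of the spatial median is at most $(1-\varepsilon)/\sqrt{1-2\varepsilon}$. Hsu and Sabato [5] gave lower bounds for arbitrary procedures. Such bounds cannot diverge as $\varepsilon\to1/2$, because procedures based on small balls, which go back to Nemirovski and Yudin [10], have bounded error. These results leave open whether a well-tuned Huber, Hampel or Tukey estimator can also have bounded error, or at least improve on the spatial median.

The lower bounds below hold for every way of selecting the loss from the sample, within three families, and each has a matching upper bound. For general fuzzy data and $\delta=1-2\varepsilon$, they are as follows.

| Family of losses | Least worst-case error |
|---|---|
| Convex losses, and weights non-increasing and convex in the squared distance | exactly $(1-\varepsilon)\,\delta^{-1/2}$ |
| Tukey's biweight | $\sim\sqrt{3/8}\;\delta^{-1/2}$ as $\delta\to0$ |
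| All non-increasing weights (Hampel's included) | $\sim(\sqrt2/3)\,\delta^{-1/2}$ as $\delta\to0$ |

For odd sample size $n$, the largest contamination tolerated in [14] corresponds to $\delta=1/n$. At that level the best possible guarantee for the biweight is about $\sqrt{3n/8}$ radii, even for real-valued data.

Section 2 sets out the framework. The exact bound is proved in Section 3, and the two asymptotic ones in Section 4. Section 5 contains the example on percentile tuning, and Section 6 some concluding remarks.

## 2 Location M-estimators with a data-driven loss function

Let $\mathcal F_c^*(\mathbb R^p)$ be the space of fuzzy sets whose $\alpha$-levels, $\alpha\in[0,1]$, are non-empty, compact and convex. Let $D$ be a metric under which this space embeds isometrically into a Hilbert space $\mathbb H$, preserving sums and products by non-negative scalars. The mid/spr distance $D_\theta^\ell$ of Trutschnig *et al.* [16] is an example. Fuzzy sets are identified with their images, so that $D(x,y)=\|x-y\|$.

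The data belong to a convex subcone $\mathcal C$, and $\dim\mathcal C$ denotes the dimension of its linear span. Real numbers, triangular fuzzy numbers and trapezoidal fuzzy numbers give dimensions 1, 3 and 4. The whole space has infinite dimension, since the fuzzy sets whose levels are centred balls of radius $(1-\alpha)^j$, $j\ge1$, are linearly independent.

A convex cone of dimension at least $d$ contains $d$-dimensional balls of every radius. Hence any bounded configuration in $\mathbb R^d$ can be placed isometrically in it, and examples may be described in Euclidean coordinates.

**Definition 1.** A *loss* is a continuous non-decreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. An *M-estimate* for $\rho$ and the sample $\mathbf x=(x_1,\dots,x_n)$ is a fuzzy set $g$ that globally minimizes
$$J(g)=\sum_{i=1}^n\rho(\|x_i-g\|).$$

Write $f(t)=\rho(\sqrt t)$. The usual weight function $\phi(t)=\rho'(t)/t$ satisfies $\phi(\sqrt t)=2f'(t)$. Three families will be considered.

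- $\mathcal W$ consists of the losses for which $f$ is concave and continuously differentiable on $(0,\infty)$. Their weights are non-increasing, which is the standard condition for iterative reweighting to decrease $J$ [8]. Huber's, Hampel's and Tukey's losses belong to $\mathcal W$.
- $\mathcal V$ consists of the convex losses together with the members of $\mathcal W$ for which $f'$ is convex. It contains the Huber, Tukey, Welsch and Cauchy losses and all positive powers.
- $\mathcal T\subset\mathcal V\cap\mathcal W$ consists of the biweight losses $\frac{c^2}{6}(1-K(t/c))$, $c>0$, where $K(t)=(1-t^2)_+^3$. Their M-estimates are the maximizers of
$$F_c(g)=\sum_{i=1}^nK(\|x_i-g\|/c).$$

If $\rho$ is convex or $f$ is concave, then $\rho$ increases strictly until it reaches its supremum. Any minimizer satisfies
$$J(g)\le J(x_1)<n\sup\rho. \tag{1}$$
Projecting an exterior point onto the convex hull of the sample strictly reduces all its distances to the data. Therefore M-estimates exist, lie in this compact hull, and are exactly the minimizers of $J$ over $\mathbb H$.

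Throughout, $1\le m<n/2$ is the number of outliers, and
$$h=n-m,\qquad \varepsilon=m/n,\qquad \delta=1-2\varepsilon.$$

**Definition 2.** Given a family $\mathcal L$ of losses, an *$\mathcal L$-rule* is a map $T:\mathcal C^n\to\mathcal C$ such that each $T(\mathbf x)$ is an M-estimate for some $\rho\in\mathcal L$. This loss may depend on $\mathbf x$ and $m$ in any way. The *worst-case error* of $T$ is
$$E(T)=\sup\frac{\|T(\mathbf x)-z\|}{r},$$
where the supremum is over all $\mathbf x\in\mathcal C^n$, $z\in\mathcal C$ and $r>0$ such that $\|x_i-z\|\le r$ for at least $h$ indices. The infimum of $E(T)$ over all $\mathcal L$-rules is denoted by $E_{n,m}(\mathcal L)$.

No equivariance or continuity is required of a rule. Percentile tuning, MAD tuning and the scales of S- and MM-estimators are all admissible ways of selecting $c$, whenever they give a positive value. If $E(T)<\infty$, the finite sample breakdown point of $T$ exceeds $m/n$ at every sample.

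## 3 Minimax property of the spatial median

A spatial median is an M-estimate for $\rho(t)=t$. Minsker [9, Lemma 2.1(a)] proved the following for Hilbert spaces, $0<\varepsilon<1/2$ and $r>0$: if a spatial median is farther than $r(1-\varepsilon)/\sqrt{1-2\varepsilon}$ from $z$, then more than $\varepsilon n$ observations are farther than $r$ from $z$. The next result shows that no selection of a loss from $\mathcal V$ lowers this constant.

**Theorem 1.** *Assume that $\dim\mathcal C\ge n-m$, or that $\dim\mathcal C\ge3$ and $m>n/4$. Then*
$$E_{n,m}(\mathcal V)=\frac{1-\varepsilon}{\sqrt{1-2\varepsilon}}=\frac{h}{\sqrt{h^2-m^2}},$$
*and the spatial median attains this value.*

The proof uses one sample for all losses at once. Its quadratic majorant is the device behind Bennett's inequality [1]. For $m=1$ it is a regular simplex argument, as in [5].

*Proof.* The upper bound is Minsker's lemma.

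For the lower bound, suppose that $h$ observations are unit vectors with $\langle x_i,e\rangle=-\tau$, where $\|e\|=1$ and $0<\tau<1$. They are at distance $\sqrt{1-\tau^2}/\tau$ from $z=-e/\tau$. Hence
$$\langle T(\mathbf x),e\rangle\ge0\quad\Longrightarrow\quad E(T)\ge(1-\tau^2)^{-1/2}. \tag{2}$$
It suffices to obtain this situation with $\tau$ equal or arbitrarily close to $m/h$.

If $m=1$, take the $n$ unit vertices of a regular simplex centred at the origin of $\mathbb R^h$. They add up to zero, so one of them, $e$, satisfies $\langle T(\mathbf x),e\rangle\ge0$. Then (2) applies with $\tau=1/h$.

Let $m\ge2$ and $0<\tau<m/h$. Choose unit vectors $v_1,\dots,v_h$ orthogonal to $e$ such that
$$\sum_i v_i=0,\qquad (1-\tau^2)\sum_i\langle v_i,g\rangle^2\le(m+h\tau^2)\|g\|^2\quad\text{for all }g.$$
If $\dim\mathcal C\ge h$, a regular simplex will do, because $\sum_i\langle v_i,g\rangle^2\le\frac h{h-1}\|g\|^2\le m\|g\|^2$. In the other case take a regular planar $h$-gon, for which $\sum_i\langle v_i,g\rangle^2\le\frac h2\|g\|^2$. At $\tau=m/h$, the inequality $\frac h2(1-\tau^2)<m+h\tau^2$ is equivalent to $m>n/4$, so it also holds for nearby $\tau$.

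Consider the sample of unit vectors
$$x_i=-\tau e+\sqrt{1-\tau^2}\,v_i\quad(i\le h),\qquad x_i=e\quad(i>h).$$
Splitting $g$ into its components along $e$ and orthogonal to $e$, we see that
$$\sum_i\langle x_i,g\rangle=(m-h\tau)\langle e,g\rangle,\qquad \sum_i\langle x_i,g\rangle^2\le(m+h\tau^2)\|g\|^2, \tag{3}$$
with equality when $g$ is a multiple of $e$. Suppose that $g$ is an M-estimate for some $\rho\in\mathcal V$ and that $\langle g,e\rangle<0$.

*Convex $\rho$.* By (3),
$$\frac1n\sum_i\|x_i-g\|\ge\frac1n\sum_i\langle x_i-g,x_i\rangle>1.$$
Jensen's inequality gives $J(g)>n\rho(1)=J(0)$, a contradiction.

*Concave $f$ with convex $f'$.* Put $s=\|g\|$, $y_0=-\tau s$, $y_i=\langle x_i,g\rangle$ and $y_i^*=\langle x_i,se\rangle\in\{y_0,s\}$. By (3), and because $y_0<0$,
$$\sum_i(y_i-y_0)<\sum_i(y_i^*-y_0),\qquad \sum_i(y_i-y_0)^2<\sum_i(y_i^*-y_0)^2. \tag{4}$$

Let $u(y)=-f(1+s^2-2y)$ for $y\le s$. Its derivative is non-negative, non-decreasing and convex on $(-\infty,s)$. Thus
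$$q(y)=\frac{u(y)-u(y_0)-u'(y_0)(y-y_0)}{(y-y_0)^2}=\int_0^1\frac{u'(y_0+t(y-y_0))-u'(y_0)}{y-y_0}\,dt$$
is non-negative and non-decreasing in $y\ne y_0$. It follows that
$$u(y)\le Q(y):=u(y_0)+u'(y_0)(y-y_0)+q(s)(y-y_0)^2\qquad(y\le s),$$
with equality at $y_0$ and $s$.

If $u'(y_0)=q(s)=0$, then $u$ is constant and $J(g)=n\sup\rho$, against (1). Otherwise (4) yields
$$-J(g)=\sum_iu(y_i)\le\sum_iQ(y_i)<\sum_iQ(y_i^*)=-J(se),$$
again a contradiction.

So every M-estimate satisfies $\langle g,e\rangle\ge0$. Apply (2) and let $\tau\uparrow m/h$. $\square$

In particular, the theorem applies to triangular and trapezoidal data whenever $1/4<\varepsilon<1/2$.

## 4 Best tuning near the maximum breakdown point

Limits in this section are taken along arbitrary sequences $(n,m)$ with $\delta\to0$, and the sequence index is omitted. Along such sequences
$$n\to\infty,\qquad \frac mh\to1,\qquad \frac{h-m}{h}=\frac{2\delta}{1+\delta}.$$
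The value in Theorem 1 is asymptotic to $\frac12\delta^{-1/2}$. The biweight cannot reach it.

**Theorem 2.** *If $\dim\mathcal C\ge1$, then $\sqrt\delta\,E_{n,m}(\mathcal T)\to\sqrt{3/8}$ as $\delta\to0$.*

On the other hand, the convexity of $f'$ cannot be dropped from Theorem 1, although in the limit less than 6% is gained by dropping it.

**Theorem 3.** *If $\dim\mathcal C=\infty$, then $\sqrt\delta\,E_{n,m}(\mathcal W)\to\sqrt2/3$ as $\delta\to0$.*

The lower bounds are proved first. As is usual in maximum bias calculations, they place all the outliers at one point. Two facts about $K$ will be needed.

**Lemma 1.** *(a) If $0\le a<b$, $a<1$ and $K'(a)=K'(b)$, then*
$$(a+b)^2\,[K''(b)-K''(a)]\ge6\,[K(a)-K(b)]>0.$$
*(b) If $0<t<1$, then $K(t)+K(1-t)<1$.*

*Proof.* (a) We have $K'(t)=-6t(1-t^2)_+^2$ and $K''(t)=-6(1-t^2)_+(1-5t^2)$. If $b\ge1$, then $a=0$ and the claim reads $6b^2\ge6$.

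If $b<1$, let $t=(1-b^2)/(1-a^2)\in(0,1)$ and $S=1+t+t^2+t^3+t^4$. The hypothesis gives $a=bt^2$. Hence $b^2=1/S$ and $1-a^2=(1+t)(1+t^2)/S$. After cancelling $b^2-a^2$,
$$\frac{(a+b)^2[K''(b)-K''(a)]}{6[K(a)-K(b)]}=\frac{(a+b)^2(6-5a^2-5b^2)}{(1-a^2)^2(1+t+t^2)}=\frac{1+6t+6t^2+6t^3+t^4}{1+3t+4t^2+3t^3+t^4}\ge1.$$

(b) With $s=t(1-t)\in(0,1/4]$, the sum equals $1-3s^2+2s^3<1$. $\square$

*Proof of the lower bound in Theorem 2.* Fix $0<\lambda<1$ and let $R=\lambda\sqrt{3/(2\delta)}$. On a line, put $\lfloor h/2\rfloor$ observations at each of $-1$ and $1$, one at $0$ if $h$ is odd, and $m$ at $R$.

We claim that all biweight estimates satisfy $g\ge(\frac12-o(1))R$, uniformly in $c$. The bound then follows by taking $z=0$ and $r=1$ and letting $\lambda\uparrow1$.

If the claim fails, there are constants $c$ and estimates $g\in[-1,R]$ such that, along a subsequence,
$$g/R\to\xi\in[0,1/2),\qquad R/c\to\zeta\in[0,\infty].$$

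*Case $\zeta=0$.* The equation $F_c'(g)=0$ makes $g$ a weighted mean with weights $(1-(x_i-g)^2/c^2)_+^2$. These tend to 1 uniformly, so $\xi=1/2$, a contradiction.

*Case $\zeta=\infty$.* Eventually the observations at $R$ contribute nothing to $F_c(g)$. At least $\lfloor h/2\rfloor$ of the others are at distance at least 1 from $g$, and $1-K(t)\ge\min(t^2,1)$. Since $\delta\max(c^2,1)\to0$, eventually
$$F_c(g)\le h-\lfloor h/2\rfloor\min(c^{-2},1)<m\le F_c(R),$$
a contradiction.

*Case $0<\zeta<\infty$.* Put $a=\xi\zeta$ and $b=(1-\xi)\zeta>a$. Here $c\to\infty$, and $F_c(ct)/h\to K(t)+K(\zeta-t)$ uniformly in $t\in\mathbb R$. So $a$ maximizes the limit, which gives $a<1$ and $K'(a)=K'(b)$.

The first $h$ observations have mean 0 and mean square $\sigma^2\to1$. As $K''$ is Lipschitz, uniformly in $y$,
$$F_c(y)=hK\Big(\frac yc\Big)+\frac{h\sigma^2}{2c^2}K''\Big(\frac yc\Big)+mK\Big(\frac{R-y}c\Big)+O(hc^{-3}).$$
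Using $(h-m)R^2/h\to3\lambda^2$, we obtain
$$\frac{R^2}{h}\,[F_c(g)-F_c(R-g)]\to3\lambda^2[K(a)-K(b)]-\frac{(a+b)^2}{2}[K''(b)-K''(a)].$$
The limit is negative by Lemma 1(a), so $g$ is not a maximizer. $\square$

*Proof of the lower bound in Theorem 3.* Fix $0<\lambda<1$ and let $R=\lambda\sqrt{8/(9\delta)}$. Take orthonormal vectors $e,v_1,\dots,v_h$. The sample consists of $v_1,\dots,v_h$ and $m$ copies of $Re$. Every M-estimate has the form
$$g=xe+\sum_i\pi_iv_i,\qquad 0\le x\le R,\quad \pi_i\ge0,\quad\sum_i\pi_i\le1.$$
As before, it suffices to exclude a sequence of losses in $\mathcal W$ and estimates for which $x/R\to\xi<1/2$. We bound $J(g)$ from below and compare it with three competitors.

Put $P=\sum_i\pi_i^2\le1$ and
$$d_i=\|v_i-g\|^2=x^2+1+P-2\pi_i,\qquad A=\max_id_i,\qquad B=(R-x)^2+P.$$
Then $d_i\ge x^2$ and $\sum_i(A-d_i)\le2$. Since $P\ge h\min_i\pi_i^2$, we also have $1-1/h\le A-x^2\le2$. In particular $A<B$ eventually. Let
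$$\Gamma=f(A)-f(x^2),\qquad\Theta=f(B)-f(A).$$
On $[x^2,A]$ the concave function $f$ lies above its chord. For $h\ge3$ this gives
$$J(g)\ge hf(A)+mf(B)-3\Gamma. \tag{5}$$

*The reflected point.* We have $J((R-x)e)\le h[f(B)+f'(B)]+m[f(A)-\Gamma]$. Together with (5) and the minimality of $g$, this yields
$$(m-3)\Gamma\le(h-m)\Theta+hf'(B). \tag{6}$$
If $f'(A)=0$, then (6) gives $\Gamma=0$, and (5) contradicts (1). So we may multiply $f$ by a constant to make $f'(A)=1$. By concavity,
$$0\le f'(B)\le1,\qquad0\le\Theta\le R^2+1,\qquad\Gamma\ge1-1/h.$$
Pass to a subsequence with $f'(B)\to\eta$ and $\Theta/R^2\to\vartheta$. Because $(h-m)R^2/h\to16\lambda^2/9$, inequality (6) shows that $\Gamma$ is bounded and that
$$1-\eta\le\tfrac{16}{9}\lambda^2\vartheta. \tag{7}$$

*The midpoint.* The tangent to $f$ at $A$ gives $J(Re/2)\le n[f(A)+R^2/4+1-x^2]$. Compare with (5) and divide by $mR^2$ to get
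$$\vartheta\le\tfrac12(1-4\xi^2). \tag{8}$$

*An arbitrary point of the axis.* For fixed $t\in\mathbb R$, the tangents at $A$ and $B$ give
$$J(tRe)\le h[f(A)+t^2R^2+1-x^2]+m\big[f(B)+f'(B)\big((1-t)^2R^2-(R-x)^2\big)\big].$$
Comparison with (5) shows in the limit that $t^2+\eta(1-t)^2$ is minimal at $t=\xi$. Hence $\eta=\xi/(1-\xi)$.

Substitute this and (8) into (7), and cancel $1-2\xi>0$. The result is
$$1\le\tfrac89\lambda^2(1-\xi)(1+2\xi)\le\lambda^2,$$
a contradiction. $\square$

The two upper bounds share a reduction. Given a sample, take a smallest ball containing $h$ observations, with centre $z_0$ and radius $r_0$. Any ball as in Definition 2 has $r\ge r_0$ and shares an observation with it. So $\|z-z_0\|\le2r$, which is the known bound for the small ball procedure [5, 10].

If $r_0=0$, then $z_0$ is the biweight estimate for all small $c$. Otherwise, as both families allow a change of scale, we may translate, rescale and relabel so that $z_0=0$ and
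$$\|x_i\|\le r_0=\sqrt\delta\qquad(i\le h).$$
Call such a sample *normalized*. Let $N_{\mathcal L}$ be the infimum of $\|g\|$ over its M-estimates with losses in $\mathcal L$. Choosing for each sample an estimate that nearly attains this infimum, we get
$$\sqrt\delta\,E_{n,m}(\mathcal L)\le2\sqrt\delta+\sup N_{\mathcal L}, \tag{9}$$
where the supremum is over normalized samples.

The next lemma shows that only outliers forming a single cluster matter. Its comparison of $F_c(0)$ with the number of outliers is the argument of Huber [7].

**Lemma 2.** *Consider a sequence of normalized samples with $\delta\to0$ and $\liminf N_{\mathcal T}>0$. Along a subsequence there are points $y$ with $\|y\|\to R\in(0,\sqrt{3/2}\,]$ for which the following hold.*

*(a) If $\rho$ is a fixed bounded Lipschitz loss and $g$ minimizes $J$ over $\mathbb H$, then every limit point $(s,t)\in[0,\infty]^2$ of $(\|g\|,\|g-y\|)$ minimizes $\rho(s)+\rho(t)$ subject to $s+t\ge R$.*

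*(b) $\limsup N_{\mathcal T}\le R/2$.*

*Proof.* Fix $0<c_0<\liminf N_{\mathcal T}$ and let $y$ maximize $F_{c_0}$. Eventually $\|y\|>c_0+\sqrt\delta$, so
$$\sum_{i>h}K(\|x_i-y\|/c_0)=F_{c_0}(y)\ge F_{c_0}(0)\ge m(1-o(1)).$$
Thus the proportion of outliers farther than any fixed positive distance from $y$ tends to zero. For each bounded Lipschitz loss it follows that
$$\sup_g\big|J(g)/h-\rho(\|g\|)-\rho(\|g-y\|)\big|\to0. \tag{10}$$
Pass to a subsequence with $\|y\|\to R\in(0,\infty]$.

Suppose that $R>\sqrt{3/2}$. Fix $c\in(\sqrt{3/2},R)$ and let $g$ maximize $F_c$. Since $3/c^2<2$, eventually
$$F_c(g)\ge F_c(0)\ge h(1-3\delta/c^2)>m.$$
Some $x_i$ with $i\le h$ must then contribute to $F_c(g)$, so $\|g\|\le c+\sqrt\delta$. Also $\|g\|\ge N_{\mathcal T}$. Hence $\|g\|/c$ has a limit point $t\in(0,1]$, and (10) gives $K(t)+K(R/c-t)\ge1$. As $R/c>1$, this is false for $t=1$, and it contradicts Lemma 1(b) for $t<1$. Therefore $R\le\sqrt{3/2}$.

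In (a), the constraint holds by the triangle inequality. The constrained minimum is attained on $s+t=R$, and every such pair is approached by points of the segment $[0,y]$. So (a) follows from (10).

For (b), apply (a) to the biweight with $c=3R$. This loss is strictly convex on $[0,R]$ and strictly increasing on $[0,3R]$. The only minimizing pair is therefore $(R/2,R/2)$. $\square$

*Proof of the upper bound in Theorem 2.* By Lemma 2, no sequence of normalized samples with $\delta\to0$ has $\liminf N_{\mathcal T}>\frac12\sqrt{3/2}=\sqrt{3/8}$. Now use (9). $\square$

*Proof of the upper bound in Theorem 3.* By (9), it suffices to exclude a sequence of normalized samples with $\liminf N_{\mathcal W}>\sqrt2/3$. Since $N_{\mathcal T}\ge N_{\mathcal W}$, Lemma 2 applies to such a sequence and gives $8/9<R^2\le3/2$. We can therefore fix $\beta\in(R^2/6,R^2/4)$ with $\beta+R^2/8>1/3$. Consider the bounded Lipschitz loss given by the concave function
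$$f(t)=\min\{t,\;t/3+\beta,\;R^2/3+\beta\},$$
whose corners are at $3\beta/2$ and $R^2$.

Minimize $f(s^2)+f(t^2)$ subject to $s+t\ge R$, one pair of branches at a time.

- The first branch used twice gives $R^2/2$.
- The second branch used twice gives $R^2/6+2\beta$.
- Any pair involving the third branch gives at least $R^2/3+\beta$.
- The first and second branches together give $R^2/4+\beta$, attained only when $\{s,t\}=\{R/4,3R/4\}$.

The last value is strictly the smallest. By Lemma 2(a), the norms of the M-estimates $g$ can accumulate only at $R/4$ and $3R/4$.

Suppose that $\|g\|\to3R/4$ along a subsequence. For the following comparison, move the origin to the mean of $x_1,\dots,x_h$. This shift is at most $\sqrt\delta$, and afterwards $\frac1h\sum_{i\le h}\|x_i\|^2\le\delta$. Put
$$\Delta=\beta+\tfrac29\|g\|^2\to\beta+R^2/8,\qquad G(x)=f(\|x-g/3\|^2)-f(\|x-g\|^2).$$
For $i\le h$, the numbers $\|x_i-g\|^2$ tend uniformly to $9R^2/16$, which is interior to the second branch. Using $f(t)\le t$ for the other term, we obtain
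$$\sum_{i\le h}G(x_i)\le h\big(\tfrac23\delta-\Delta\big).$$

Moreover, eventually $G(x)\le\Delta$ for every $x\in\mathbb H$. Indeed, if $\|x-g\|^2\le3\beta/2$, then
$$G(x)\le\tfrac13\|x-g/3\|^2+\beta-\|x-g\|^2=\Delta-\tfrac23\|x-4g/3\|^2.$$
Otherwise $G(x)\le R^2/3-\beta/2<R^2/4<\Delta$. Consequently, since $\lim\Delta>1/3$,
$$J(g/3)-J(g)\le\tfrac23h\delta-(h-m)\Delta=h\delta\Big(\frac23-\frac{2\Delta}{1+\delta}\Big)<0$$
eventually. This is impossible, so the norms of all M-estimates for $f$ tend to $R/4$.

Finally, rounding the two corners approximates this loss uniformly by members of $\mathcal W$. For each fixed sample, their M-estimates lie in the compact hull and accumulate only at M-estimates for $f$. Hence
$$\limsup N_{\mathcal W}\le R/4\le\tfrac14\sqrt{3/2}<\sqrt2/3,$$
a contradiction. $\square$

The rounded losses are bounded and quadratic near zero, so they satisfy the assumptions of the Representer Theorem in [14].

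## 5 An example on percentile tuning

For fuzzy numbers, the rule in [14] takes $c$ to be the 85th percentile of the distances to the 1-norm median. This is the fuzzy number whose level endpoints are the medians of those of the data [11]. The following example shows that this rule is far from the optimum in Theorem 2.

**Example.** Let $D=D_\theta^\ell$ and $n\ge20$. Take Lipschitz functions $b_1,\dots,b_n$ on $[0,1]$ with disjoint supports and $\int_0^1b_i^2=1$. Let $U$ have levels $[-L(1-\alpha),L(1-\alpha)]$, where $L$ exceeds all the Lipschitz constants. The intervals $U_\alpha+b_i(\alpha)$ are then the levels of a fuzzy number $x_i$. With the origin of $\mathbb H$ moved to $U$, the $x_i$ are orthonormal.

Replace two observations by the translate $U+M$, where $M>3$. At each level at least $n-3$ observations agree with $U$, so $U$ is the 1-norm median. Of the distances to $U$, the smallest $n-2$ equal 1, so $c=1$. For $g\ne0$,
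$$1-\|x_i-g\|^2=2\langle x_i,g\rangle-\|g\|^2\le\langle x_i,g\rangle^2/\|g\|^2.$$
By Bessel's inequality, the retained observations contribute at most 1 to $F_1(g)$ in total. They contribute nothing at $g=0$. The two outliers contribute 2 at $U+M$, and no point receives contributions from both groups.

The unique M-estimate is therefore $U+M$. Letting $M\to\infty$, the finite sample breakdown point at this sample is at most $2/n$. Thus the breakdown theorem of [14], which concerns a fixed loss, does not extend to the percentile rule.

## 6 Concluding remarks

For general fuzzy data, no selection of a loss from $\mathcal V$ has smaller worst-case error than the spatial median. The growth rate $(1-2\varepsilon)^{-1/2}$ is unavoidable for all losses with non-increasing weights, whereas the centre of a smallest ball containing $h$ observations has error at most 2. The proofs of Theorems 1–3 use only Hilbert space geometry, so they apply to functional data as well.

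The results concern global minimizers, as in the definition of the estimators, and do not cover a merely local minimum returned by iterative reweighting. The rules giving the upper bounds in Theorems 2 and 3 establish sharpness and are not proposed as efficient algorithms. The exact values of $E_{n,m}(\mathcal T)$ and $E_{n,m}(\mathcal W)$ for general $n$ and $m$, and the best limiting constant for Hampel's family alone, are not determined here.
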